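\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title[Null controllability at all ages]{Null controllability at all ages of a cascade model in population dynamics: the critical decay of early fertility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear cascade of two age-structured populations with degenerate dispersion and bounded rates depending on time, age and space. One control force acts on the ages $(0,a_*)$, where $a_*$ is at most the life span $A$, and on a space region in part of which the coupling is bounded below by a positive constant. We prove that both populations can be driven to extinction at \emph{all} ages, in every time $T>A-a_*$, if the fertility rates are $O(\exp(-c/(a\ln^2a)))$ as the age $a$ tends to $0$, with $c$ large enough. The time $A-a_*$ cannot be lowered. The scale of decay is optimal as well: if the control region is not dense and $c$ is small, there is a nonnegative fertility rate obeying this bound for which, with zero mortality in the first population, null controllability fails in every time.
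\end{abstract}

\maketitle

\section{Introduction}\label{s1}
This paper is about the controlled system
\begin{equation}\label{sys}
\begin{aligned}
&y_t+y_a-(k_1(x)y_x)_x+\mu_1(t,a,x)y=\vartheta\one_q&&\text{in }Q,\\
&p_t+p_a-(k_2(x)p_x)_x+\mu_2(t,a,x)p+\mu_3(t,a,x)y=0&&\text{in }Q,\\
&y=p=0&&\text{for }x\in\{0,1\},\\
&y(0,a,x)=y_0(a,x),\quad p(0,a,x)=p_0(a,x)&&\text{in }Q_A,\\
&y(t,0,x)=\int_0^A\beta_1y\,da,\quad p(t,0,x)=\int_0^A\beta_2p\,da&&\text{in }Q_T.
\end{aligned}
\end{equation}
Here $Q_A=(0,A)\times(0,1)$, $Q_T=(0,T)\times(0,1)$, $Q=(0,T)\times Q_A$ and
\[
q=(0,T)\times(0,a_*)\times\omega,
\]
with $0<a_*\le A$ and $\omega\subset(0,1)$ open and nonempty. The unknowns are the densities of two populations at time $t$, age $a$ and gene type $x$. Their fertility rates are $\beta_i(t,a,x)$, their mortality rates are $\mu_1,\mu_2$, and $\mu_3$ measures the action of the first on the second. The control $\vartheta$ adds or removes individuals of the first population only. The coefficients $k_i$ may vanish at both ends of $(0,1)$. At a strongly degenerate end, the Dirichlet condition is replaced by the no-flux condition.

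The controllability of one age-structured equation with diffusion was studied through Carleman estimates in \cite{AA,Ain,Tra} for constant diffusion and in \cite{AEM13,EM,Fra} for degenerate diffusion. Degenerate cascades without age were treated in \cite{Haj}. Ainseba, Echarroudi and Maniar \cite{AEM} joined these two lines of work. They consider \eqref{sys} with $a_*=A$, a weak degeneracy at $x=0$, $\beta_i(\cdot,0,\cdot)=0$, and $\mu_3$ bounded below by a positive constant on part of $\omega$. For $T<\delta$ with $\delta$ small, their main theorem gives a control such that
\begin{equation}\label{partial}
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(\delta,A)\times(0,1).
\end{equation}
This says nothing about the individuals born while the control acts, who can rebuild the populations afterwards. The youngest ages are also set aside in the later papers \cite{BF,Ech} on degenerate coupled models.

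Extinction at all ages is known under other assumptions. Hegoburu and Tucsnak \cite{HT} obtained it in any time for one equation with the Laplacian, with rates depending only on age and a control acting at all ages. Maity, Tucsnak and Zuazua \cite{MTZ,MTZ2} allowed the control to act on a small range of ages, for a fertility $\beta(a)$ that vanishes near $a=0$. Their method was carried over to degenerate diffusion in \cite{SEB}. For a model without diffusion, see also \cite{Oli}. To our knowledge, it was not known whether one can take $\delta=0$ in \eqref{partial} when the fertility depends on $x$ and does not vanish near $a=0$, even for one nondegenerate equation.

We show that the answer is governed by the functions
\begin{equation}\label{Bc}
B_c(a)=\exp\Big(-\frac{c}{a\ln^2a}\Big),\qquad 0<a<e^{-2},\quad c>0,
\end{equation}
which are increasing in $a$. Assume that the $k_i$ satisfy \eqref{K} below, which allows weak and strong degeneracy, and that all rates are bounded.
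\begin{itemize}
\item Suppose that $\mu_3\ge\nu>0$ on $(0,T)\times(0,a_*)\times\omega_1$ for some interval $\omega_1\Subset\omega$. There is $c^*>0$ such that, if $\beta_1,\beta_2=O(B_{c^*}(a))$ uniformly as $a\to0$, then \eqref{partial} can be achieved with $\delta=0$ whenever $T>A-a_*$. This is impossible for general data when $T<A-a_*$ (Theorem \ref{main}).
\item Suppose that $\overline\omega\neq[0,1]$ and $\mu_1=0$. There are $c_*>0$ and a continuous $\beta_1(a,x)\ge0$, with $\beta_1=O(B_{c_*}(a))$, for which null controllability fails in every time (Theorem \ref{neg}).
\end{itemize}
In particular, in these settings, the bound $\exp(-a^{-1}|\ln a|^{-r})$ on the early fertility is sufficient for $r<2$ and is not sufficient for $r>2$. The second result also shows that $\delta=0$ is false under the hypotheses of \cite{AEM} alone. The first one implies \eqref{partial}, when $a_*=A$, for all $T,\delta>0$ and all bounded fertility rates (Corollary \ref{cor}). We do not determine the critical value of $c$. Unlike \cite{MTZ}, we only treat bounded mortality rates and controlled ages starting at $0$.

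The proof of the first result can be outlined as follows. For individuals younger than $h$, the renewal term of the adjoint system has size $B_c(h)$. This lets us propagate smallness over a distance of order $\sqrt c/|\ln h|$, first for the newborns and then for all ages. Each such step loses a constant factor in the exponent. Crossing the whole interval therefore loses a power $h^{-C/\sqrt c}$, and an iteration in time can absorb this power when $c$ is large.

Several of the tools are borrowed. The space weight in the Carleman estimate is that of \cite{ACF}, with a movable origin. The exponential weights in the energy estimates go back to Gaffney and Davies \cite{Dav}. One observation is eliminated as in \cite{Haj,AEM}. The iteration in time is of Lebeau--Robbiano type \cite{LR,Mil}, and the uncontrolled ages are handled along characteristics as in \cite{MTZ}. In the counterexample we first build a solution and then read off the coefficient, as in the classical examples of nonuniqueness \cite{Hor}. Observability is then contradicted by modes that are very small on $\omega$, as in \cite{BCG}.

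Section \ref{s2} contains the functional setting, the Carleman estimates and the decay estimate they imply. Observability and null controllability are proved in Section \ref{s3}, and the counterexample is built in Section \ref{s4}. Two elementary lemmas are left to the appendix.

\section{Well-posedness and Carleman estimates}\label{s2}
\subsection{Well-posedness result}
Throughout the paper, $k=k_1$ and $k=k_2$ satisfy
\begin{equation}\label{K}
\begin{cases}
k\in C([0,1])\cap C^1((0,1)),\quad k>0\text{ in }(0,1),\\
\exists\gamma<2:\quad xk'\le\gamma k\text{ near }0,\quad (x-1)k'\le\gamma k\text{ near }1,
\end{cases}
\end{equation}
and the rates are real measurable functions with
\begin{equation}\label{R}
|\mu_1|,|\mu_2|,|\mu_3|,|\beta_1|,|\beta_2|\le M\quad\text{a.e. in }Q.
\end{equation}
This covers the coefficients of \cite{AEM}, as well as $x^\alpha(1-x)^{\alpha'}$ with $\alpha,\alpha'\in[0,2)$. Increasing $\gamma$ if necessary, we fix one value $\gamma\in[1,2)$ for both coefficients. Since $k/x^\gamma$ is nonincreasing near $0$, for each $\bar x<1$ there is $C$ such that
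\begin{equation}\label{klow}
C^{-1}x^\gamma\le k(x)\le C\quad\text{on }(0,\bar x].
\end{equation}

We write $\|\cdot\|_E$ for the norm of $L^2(E)$. Let $H^1_k$ be the closure of $C_c^\infty(0,1)$ for the norm $(\int_0^1Z^2+kZ_x^2\,dx)^{1/2}$. The operator
\[
LZ=(kZ_x)_x,\qquad D(L)=\{Z\in H^1_k:\ (kZ_x)_x\in L^2(0,1)\},
\]
is self-adjoint and nonpositive. We call it $L_i$ when $k=k_i$. Its domain gives the meaning of the boundary conditions in \eqref{sys}. For the coefficients of \cite{AEM} these are the Dirichlet conditions, and for $k=x^\alpha$ with $1\le\alpha<2$ the condition at $0$ is $kZ_x=0$.

For $\mu$ bounded, $F\in L^2$ and an initial value in $L^2(0,1)$, the equation
\begin{equation}\label{par}
Z_t-LZ+\mu Z=F
\end{equation}
has a unique solution in $C_t(L^2)\cap L^2_t(H^1_k)$. Away from the initial time, it belongs to $H^1_t(L^2)\cap L^2_t(D(L))$. All equations with age are understood in this sense along almost every characteristic.

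After the change $t\mapsto T-t$, made also in the coefficients, the adjoint of \eqref{sys} is
\begin{equation}\label{adj}
\begin{aligned}
&u_t-u_a-L_1u+\mu_1u+\mu_3v=\beta_1u(t,0,x),&&u(t,A,x)=0,\\
&v_t-v_a-L_2v+\mu_2v=\beta_2v(t,0,x),&&v(t,A,x)=0.
\end{aligned}
\end{equation}
Both equations have the form
\begin{equation}\label{sc}
z_t-z_a-Lz+\mu z=\beta b+g,\qquad b(t,x):=z(t,0,x),\qquad z(t,A,x)=0,
\end{equation}
with $|\mu|,|\beta|\le M$. We extend $z,\mu,\beta,g$ by zero to $a>A$. Then $Z(t)=z(t,t_*-t)$ solves \eqref{par} for $t\le t_*$, with $F$ the value of $\beta b+g$ on this characteristic. We abbreviate $\|z(t)\|_{Q_A}$ to $\|z(t)\|$.

\begin{proposition}\label{wp}
Assume \eqref{K} and \eqref{R}. For data in $L^2$, each of \eqref{sys}, \eqref{adj} and \eqref{sc} has a unique solution. On an interval $I=(t_0,t_1)$,
\begin{equation}\label{en}
\sup_{t\in\bar I}\|z(t)\|+\|b\|_{I\times(0,1)}+\|\sqrt kz_x\|_{I\times Q_A}\le C\big(\|z(t_0)\|+\|g\|_{I\times Q_A}\big),
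\end{equation}
where $C$ depends only on $M$, $A$ and an upper bound for $|I|$. Moreover,
\begin{equation}\label{dual}
\int_{Q_A}\big(y(T)u(0)+p(T)v(0)\big)=\int_{Q_A}\big(y_0u(T)+p_0v(T)\big)+\int_q\vartheta(t)\,u(T-t).
\end{equation}
\end{proposition}
\begin{proof}
Prescribe the traces at $a=0$ and solve along the characteristics. The new traces depend on the prescribed ones through a Volterra operator with bounded kernel, which has a unique fixed point. For \eqref{en}, integrate \eqref{cac} with $\rho=1$ over all characteristics, use
\[
2\int_{Q_A}\beta bz\le\tfrac12\|b(t)\|^2_{(0,1)}+2AM^2\|z(t)\|^2,
\]
and apply Gronwall's lemma. For \eqref{dual}, differentiate the scalar product of the two solutions along each characteristic and integrate. The terms at $a=0$ cancel the right-hand sides of \eqref{adj}.
\end{proof}

\subsection{Carleman inequality results}
Fix an interval $\omega_0=(x_0,\bar x)\Subset(0,1)$ and put
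\[
\e=\frac{2-\gamma}3,\qquad \kappa=\frac{2-\gamma}4,\qquad \eta=\frac{2-\gamma}{20}.
\]
The purpose of this subsection is to show that a solution of \eqref{sc} which is very small on $\omega_0$ decays very fast.

\begin{theorem}\label{decay}
Let $k$ satisfy \eqref{K}. There is $c^*>0$, depending only on $k$ and $\omega_0$, with the following property. Given $M,A>0$ and $a_0\in(0,e^{-2})$, there is $\lambda_0$ such that, whenever $\lambda\ge\lambda_0$, $I=(t_0,t_0+1/\lambda)$,
\[
|\mu|,|\beta|\le M,\qquad |\beta|\le MB_{c^*}(a)\ \text{ for }a<a_0,
\]
and $z$ solves \eqref{sc} on $I$ with
\[
\|z(t_0)\|\le1,\qquad \|g\|_{I\times Q_A}+\|z\|_{I\times(0,A)\times\omega_0}\le\exp(-\lambda^{2-\eta}),
\]
one has $\|z(t_0+1/\lambda)\|\le e^{-2\lambda}$.
\end{theorem}

What matters later is that the exponent $2-\eta$ is less than $2$. The proof uses a Carleman estimate for \eqref{par} and two consequences of it, one in the interior and one at the boundary. Let $J=(x_*,x^*)\subset(0,\bar x)$ be an interval such that
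\begin{equation}\label{KJ}
(x-x_*)k'(x)\le\gamma k(x)\quad\text{on }J.
\end{equation}
The case $x_*=0$ is allowed. For a bounded interval $I$, $\theta\in C^2(\bar I)$ and $s>0$, the weights are
\begin{equation}\label{weights}
\psi(x)=\int_{x_*}^x\frac{r-x_*}{k(r)}\,dr,\qquad \Psi(x)=\frac{(x-x_*)^2}{k(x)},\qquad \varphi(t,x)=s\psi(x)+\theta(t).
\end{equation}
Write $\xi=x-x_*$. By \eqref{KJ} and \eqref{klow},
\begin{equation}\label{Psi}
k\psi_x^2=\Psi\le C,\qquad \xi\Psi'\ge3\e\Psi,\qquad \psi\le\Psi/(3\e).
\end{equation}
The last inequality follows by integrating $\psi'=\Psi/\xi\le\Psi'/(3\e)$.

\begin{proposition}\label{carl}
Let $Y\in H^1(I;L^2(0,1))\cap L^2(I;D(L))$ vanish for $x\notin J$, for $t$ near $\partial I$, for $x$ near $x^*$ and, if $x_*>0$, for $x$ near $x_*$. Assume that
\begin{equation}\label{conv}
-\theta''\le3\e^2s^2(1+s\psi)
\end{equation}
on the support of $Y$. Then $4\e s^2\|e^\varphi Y\|^2_{I\times J}\le\|e^\varphi(Y_t-LY)\|^2_{I\times J}$.
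\end{proposition}
\begin{proof}
Since $\Psi$ is bounded, $w=e^\varphi Y$ has the same regularity as $Y$. We have $e^\varphi(Y_t-LY)=P^+w+P^-w$, where
\[
P^+w=-Lw-(\theta'+s^2\Psi)w,\qquad P^-w=w_t+2s\xi w_x+sw.
\]
Integration by parts in time gives $\iint w_tP^+w=\frac12\iint\theta''w^2$. Now fix $t$ and $x'\in J$. Then
\begin{align*}
-\int_{x'}^{x^*}2\xi w_xLw&=\int_{x'}^{x^*}(k-\xi k')w_x^2+(\xi kw_x^2)(x')\ \ge\ (1-\gamma)\int_{x'}^{x^*}kw_x^2,\\
-\int_{x'}^{x^*}(\theta'+s^2\Psi)(\xi w^2)_x&=s^2\int_{x'}^{x^*}\xi\Psi'w^2+\big((\theta'+s^2\Psi)\xi w^2\big)(x').
\end{align*}
The integrands on the left are integrable on $J$, because $\xi|w_x|=\sqrt\Psi\sqrt k|w_x|$. As $w\in L^2$, we can let $x'\to x_*$ along a sequence on which $\xi w^2\to0$. Using also $-\int wLw=\int kw_x^2$, we obtain
\[
\iint P^+w\,P^-w\ge3\e\mathcal E+\frac12\iint\theta''w^2,\qquad \mathcal E:=\iint(skw_x^2+s^3\Psi w^2).
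\]
The same limit gives $\int w^2=-2\int\xi ww_x$, so that $s^2\iint w^2\le\mathcal E$. By \eqref{Psi} and $3\e\le1$, it follows that $\iint s^2(1+s\psi)w^2\le2\mathcal E/(3\e)$. Hence \eqref{conv} gives $\frac12\iint\theta''w^2\ge-\e\mathcal E$, and
\[
\|P^+w+P^-w\|^2\ge2\iint P^+w\,P^-w\ge4\e\mathcal E\ge4\e s^2\|w\|^2.\qedhere
\]
\end{proof}

In the next three lemmas, $Z$ is any solution of \eqref{par} on $I$ with $|\mu|\le M$, and $O=(x^*-\Delta,x^*)\subset J$. The constants $C$, $c_0$ and $s_0\ge3$ depend only on $k$, $\bar x$ and $M$.

\begin{lemma}\label{cut}
Assume that \eqref{conv} holds wherever $\varphi\ge0$. Assume also that $\varphi<0$ on $\partial I\times\bar J$ and, if $x_*>0$, on $\bar I\times\{x_*\}$. Then, for $s\ge s_0$ and $N=2+s+\sup|\theta'|+1/\Delta$,
\[
\|e^\varphi Z\|_{I\times J}\le N^C\big(\|e^\varphi F\|_{I\times J}+\|e^\varphi Z\|_{I\times O}+\|Z\|_{I\times J}\big).
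\]
\end{lemma}
\begin{proof}
Take smooth cut-off functions $\chi_1,\chi_2$ as follows. The first is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The second is $1$ up to $\psi(x^*-\Delta)$ and $0$ near $\psi(x^*)$. These two values differ by at least $\Delta^2/(2\|k\|_\infty)$. Put
\[
X(t,\psi)=\chi_1(s\psi+\theta(t))\chi_2(\psi),
\]
and let $Y=X(t,\psi(x))Z$ on $J$ and $Y=0$ elsewhere. Then $X=1$ outside $\Sigma=\{\varphi\le2\}\cup(I\times O)$, and the derivatives $X_t,X_\psi,X_{t\psi},X_{\psi\psi}$ are bounded by $N^C\one_\Sigma$. We have
\[
Y_t-LY=XF-\mu Y+(X_t-X_\psi-\Psi X_{\psi\psi})Z-2\sqrt\Psi X_\psi\sqrt kZ_x.
\]
Lemma \ref{caccio} with $\rho=e^\varphi X_\psi$, which vanishes near $\partial I$, gives
\[
\|e^\varphi X_\psi\sqrt kZ_x\|_{I\times J}\le N^C\big(\|e^\varphi Z\|_\Sigma+\|e^\varphi F\|_{I\times J}\big).
\]
By Proposition \ref{carl}, where $\mu Y$ is absorbed for $s\ge s_0$, the same bound holds for $\|e^\varphi Y\|_{I\times J}$. It remains to note that $Z=Y$ outside $\Sigma$ and that $\|e^\varphi Z\|_\Sigma\le e^2\|Z\|_{I\times J}+\|e^\varphi Z\|_{I\times O}$.
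\end{proof}

A characteristic ends when it reaches $a=0$. We therefore need estimates at the final time of $I$.

\begin{lemma}\label{int}
Let $J=(\hat x-3\Delta,\hat x+\Delta)$ satisfy \eqref{KJ}, with $\hat x>3\Delta$. Let $0<k_-\le k\le k_+$ on $J$ and $R=k_+/k_-$. For $m>0$ put
\[
s=\frac{mk_-}{8\Delta^2},\qquad h=\frac{\ln(256R)}{\e s},\qquad I=(-h,h),\qquad N=2+s+m+\frac1\Delta.
\]
If $s\ge s_0$ and $h\le1$, then, with $K=3072/\e$,
\[
\|Z(h)\|_{(\hat x-\Delta,\hat x+\Delta/2)}\le N^C\Big(e^{2m}\big(\|F\|_{I\times J}+\|Z\|_{I\times O}\big)+e^{-m/(KR^2)}\|Z\|_{I\times J}\Big).
\]
\end{lemma}
\begin{proof}
We have $s\psi\le m$ on $J$, and $s\psi\ge m/(16R)$ on $J'=(\hat x-2\Delta,\hat x+\Delta)$. Take $\theta=-\frac m{64R}\cosh(\e st)$. Then $\theta<0$, $\theta(\pm h)\le-2m$ and $|\theta'|\le sm$. Where $\varphi\ge0$ we have $-\theta''=\e^2s^2|\theta|\le\e^2s^3\psi$. So Lemma \ref{cut} applies. Since $\varphi\ge m/(32R)$ on $(0,1/s)\times J'$, it gives
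\begin{equation}\label{mid}
\|Z\|_{(0,1/s)\times J'}\le N^C\Big(e^m\big(\|F\|_{I\times J}+\|Z\|_{I\times O}\big)+e^{-m/(32R)}\|Z\|_{I\times J}\Big).
\end{equation}
Let $\chi\in C_c^\infty(J')$ equal $1$ on $(\hat x-3\Delta/2,\hat x+\Delta/2)$, with $0\le\chi\le1$ and $|\chi'|\le C/\Delta$. We use Lemma \ref{caccio} on $(0,h)$ with
\[
\rho=\min(1,st)\,\chi(x)\,e^{-\sigma(\hat x-\Delta-x)_+},\qquad \sigma=\frac{\Delta}{16k_+h}.
\]
Here $4k\rho_x^2\le8k_+\sigma^2\rho^2+C\Delta^{-2}(e^{-\sigma\Delta}\one_J+\one_O)$ and $8k_+\sigma^2h=\sigma\Delta/2$. Gronwall's lemma gives
\[
\|(\rho Z)(h)\|_J\le N^Ce^{\sigma\Delta/4}\Big(\|Z\|_{(0,1/s)\times J'}+\|F\|_{I\times J}+\|Z\|_{I\times O}+e^{-\sigma\Delta/2}\|Z\|_{I\times J}\Big).
\]
Finally, $\sigma\Delta=\e m/(128R\ln(256R))$ lies between $4m/(KR^2)$ and $m/(16R)$. Inserting \eqref{mid} ends the proof.
\end{proof}

\begin{lemma}\label{bd}
Let $J=(0,2\Delta)$ satisfy \eqref{KJ}, with $\psi\le1/2$ on $J$. For $s\ge s_0$ and $m\ge0$ put
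\[
h=\frac{\sqrt{2m}+\ln s}{\e s},\qquad I=(-h,h),\qquad N=2+s+m+\frac1\Delta.
\]
Assume that $h\le1$, and let $\mathcal R=\|e^{s\psi}F\|_{I\times J}+e^s\|Z\|_{I\times O}+e^{-m}\|Z\|_{I\times J}$.
\begin{enumerate}
\item[(a)] We have $\|Z(h)\|_{(0,\Delta)}\le N^C\mathcal R$.
\item[(b)] If $0<s'\le s/2$, $\lambda\ge1$ and $hs'(s'/\lambda)^{\gamma/2}\le c_0$, where $c_0>0$ is a small constant, then
\[
\|e^{s'\psi}Z(h)\|_{(0,\Delta)}\le N^Ce^{\lambda/2}\mathcal R.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take
\[
\theta=m-\tfrac12(\e st)^2-E(t),\qquad E(t)=2e^{-\sqrt{2m}}\cosh(\e st),
\]
so that $-\theta''=\e^2s^2(1+E)$. If $\e s|t|\le\sqrt{2m}$, then $E\le2$. Otherwise $\varphi\ge0$ forces $E\le s\psi$. Hence \eqref{conv} holds where $\varphi\ge0$. Moreover $\theta(\pm h)\le-s$, $|\theta'|\le N^C$, $\theta\le m$ on $I$, and $\theta\ge m-3$ on $(0,1/s)$. Lemma \ref{cut} gives
\begin{equation}\label{mid2}
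\|e^{s\psi}Z\|_{(0,1/s)\times J}\le N^C\mathcal R.
\end{equation}
Let $\chi$ be a cut-off function equal to $1$ on $(0,\Delta)$ and to $0$ beyond $2\Delta$, with $|\chi'|\le C/\Delta$. Then (a) follows from \eqref{mid2} and Lemma \ref{caccio} on $(0,h)$ with $\rho=\min(1,st)\chi$.

For (b), take $\rho=\min(1,st)\chi\exp(s'(2-t/h)\psi)$. Then $\rho\le e^{s\psi}$ and, on $J$,
\[
2\rho\rho_t+4k\rho_x^2\le\Big(32s'^2\Psi-\frac{2s'\psi}h\Big)\rho^2+N^Ce^{2s\psi}\big(\one_{\{t<1/s\}}+\one_O\big).
\]
By \eqref{klow}, $\Psi\le Cx^{2-\gamma}$ and $x^2\le C\psi$. Therefore
\[
s'\Psi\le Cs'\psi^{1-\gamma/2}\le C(s'/\lambda)^{\gamma/2}(s'\psi+\lambda).
\]
If $c_0$ is small, the coefficient of $\rho^2$ is thus at most $\lambda/h$. Gronwall's lemma and \eqref{mid2} give (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
We may take $t_0=0$. All assertions below hold for $\lambda$ large, uniformly in $z$, $g$, $\mu$, $\beta$ and the index $j$. By \eqref{en}, $z$ and $b$ are bounded in $L^2$ by a constant.

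For $D\subset(0,1)$, let $|f|_{t,D}$ be the norm of $L^2((t,1/\lambda)\times(0,\infty)\times D)$. For $b$, the age variable is omitted. We will apply Lemmas \ref{int} and \ref{bd} to the characteristic through $(t',a)$, on the time interval $(t'-2h,t')$. We then square the result and integrate, either in $t'$ with $a=0$ or in $(t',a)$. By Fubini's theorem,
\begin{align*}
\int_{t+2h}^{1/\lambda}\int_{t'-2h}^{t'}\|f(r,t'-r)\|_D^2\,dr\,dt'&\le|f\one_{\{a<2h\}}|_{t,D}^2,\\
\int_0^\infty\!\!\int_{t+2h}^{1/\lambda}\int_{t'-2h}^{t'}\|f(r,a+t'-r)\|_D^2\,dr\,dt'\,da&\le2h\,|f|_{t,D}^2.
\end{align*}
In the first case we say that the lemma is \emph{applied to $b$}. Only ages below $2h$ occur, so we may use $|F|\le MB_{c^*}(2h)|b|+|g|$. In the second case the lemma is \emph{applied to $z$}, and we use $|F|\le M\one_{\{a<A\}}|b|+|g|$. Each application increases $t$ by $2h$. We write $|\cdot|_D$ for $|\cdot|_{t,D}$, where $t$ is the sum of the lengths $2h$ used so far.

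\emph{Step 1: from $\omega_0$ towards $x=0$.} Put
\[
\ell=\frac\Lambda{\ln\lambda},\qquad \Lambda=\frac{24\ln(8K)}{\kappa\eta},
\]
and let $x_j,\Delta_j,J_j,R_j,n$ be given by Lemma \ref{grid}. Define
\[
m_0=\lambda^{2-\eta},\qquad m_j'=\frac{m_j}{8KR_j^2},\qquad m_{j+1}=\frac{m_j'}{8KR_j^2}.
\]
By that lemma, $(8K)^{2n}\le\lambda^{\eta/4}$ and $\prod R_j^4\le\ell^{-C}$. Hence
\begin{equation}\label{mn}
m_n\ge\lambda^{2-3\eta/2}.
\end{equation}
We claim that
\begin{equation}\label{ind}
|z|_{(x_j,\bar x)}+|b|_{(x_j,x_0)}\le e^{-m_j},\qquad 0\le j\le n.
\end{equation}
For $j=0$ this is assumed. Suppose it holds for some $j<n$. We use Lemma \ref{int} twice, with $k_\pm$ the extreme values of $k$ on $\bar J_j$. Both times, Lemma \ref{grid} ensures that $s\ge s_0$ and $N\le\lambda^3$.

First apply it to $b$, with $(\hat x,\Delta,m)=(x_j,\Delta_j,m_j/4)$. By Lemma \ref{grid}(iii), $2h\le C_1\ell^2/m_j$, where $C_1$ depends only on $k$ and $\omega_0$. The number $C_1\ell^2/m_j$ lies between $\lambda^{-3}$ and $\lambda^{-3/2}$. So
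\[
B_{c^*}(2h)\le\exp\Big(-\frac{c^*m_j}{9C_1\ell^2\ln^2\lambda}\Big)=e^{-m_j}\qquad\text{for }c^*:=9C_1\Lambda^2.
\]
This fixes $c^*$. We obtain
\[
|b|_{(x_j-\Delta_j,x_j+\Delta_j/2)}\le\lambda^C\big(e^{-m_j/2}+e^{-2m_j'}\big)\le e^{-m_j'}.
\]
Next apply the lemma to $z$, with $(\hat x,\Delta,m)=(x_j,\Delta_j/3,m_j'/4)$. Its interval $J$ is now $(x_j-\Delta_j,x_j+\Delta_j/3)$, where $b$ has just been estimated. Hence
\[
|z|_{(x_{j+1},x_j)}\le\lambda^C\big(e^{-m_j'/2}+e^{-2m_{j+1}}\big).
\]
The last two estimates and \eqref{mn} give \eqref{ind} for $j+1$. Altogether, this step uses a time $O(\lambda^{-3/2}\ln\lambda)$.

\emph{Step 2: the neighbourhood of $x=0$.} We use Lemma \ref{bd} three times, with $\Delta=x_n$. On $J=(0,2x_n)$ we have $\psi\le Cx_n^{2-\gamma}\le C\ell^4$. On $O=(x_n,2x_n)$, both $z$ and $b$ are estimated by \eqref{ind}. Put
\[
s_1=\lambda^{2-2\eta},\qquad s'=\lambda^{3/2+\eta}.
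\]
By \eqref{mn}, $e^{s_1-m_n}\le e^{-10\lambda}$. Thus $g$ and the terms on $O$ contribute at most $\lambda^Ce^{-10\lambda}$ each time.

First apply part (b) to $b$, with $s=s_1$ and $m=0$. Here $h=\ln s_1/(\e s_1)$. Its hypothesis holds because
\[
hs'(s'/\lambda)^{\gamma/2}\le C\lambda^{-(2-\gamma)/4+4\eta}\ln\lambda=C\lambda^{-\eta}\ln\lambda.
\]
We have $s_1\psi\le Cs_1/\ln^4\lambda$ and $B_{c^*}(2h)\le\exp(-s_1/(C\ln^3\lambda))$. Hence $e^{s_1\psi}B_{c^*}(2h)\le1$, and
\begin{equation}\label{b1}
|e^{s'\psi}b|_J\le\lambda^Ce^{\lambda/2}\le e^\lambda.
\end{equation}

Next apply part (a) to $b$, with $s=s'$ and $m=9\lambda$. Now $h\le C\lambda^{-1-\eta}$, so $B_{c^*}(2h)\le e^{-10\lambda}$. By \eqref{b1}, we get $|b|_J\le\lambda^Ce^{-9\lambda}\le e^{-8\lambda}$. The Cauchy--Schwarz inequality and \eqref{b1} then give $|e^{s'\psi/2}b|_J\le e^{-7\lambda/2}$.

Finally apply part (a) to $z$, with $s=s'/2$ and $m=9\lambda$. It gives $|z|_{(0,x_n)}\le\lambda^Ce^{-7\lambda/2}$.

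\emph{Step 3: conclusion.} The total time used is $O(\lambda^{-1-\eta})$. So the $L^2$ norm of $z$ on $(\frac1{2\lambda},\frac1\lambda)\times(0,A)\times(0,\bar x)$ is at most $e^{-3\lambda}$. Hypothesis \eqref{K} is invariant under $x\mapsto1-x$. After increasing $c^*$, the same bound therefore holds with $(x_0,1)$ in place of $(0,\bar x)$. Thus $\|z(t)\|\le2\sqrt{2\lambda}\,e^{-3\lambda}$ for some $t<1/\lambda$, and \eqref{en} completes the proof.
\end{proof}

To use Theorem \ref{decay} for $v$, we need to know that $v$ is locally small when $u$ is.

\begin{lemma}\label{coup}
Assume \eqref{K} and \eqref{R}. Let $\omega_0\Subset\omega_1\Subset\omega$ be intervals, $\lambda\ge1$ and $I=(t_0,t_1)$ with $t_1=t_0+2/\lambda$. Assume that $\mu_3\ge\nu>0$ on $I\times(0,A)\times\omega_1$. If $(u,v)$ solves \eqref{adj}, $\|v(t_0)\|\le1$ and $\|u\|_{I\times(0,A)\times\omega}\le d\le1$, then
\[
\|v\|_{(t_0+1/\lambda,t_1)\times(0,A)\times\omega_0}\le C\lambda^{1/2}d^{1/4},
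\]
where $C$ depends only on $k_1,k_2,\omega_0,\omega_1,M,\nu,A$.
\end{lemma}
\begin{proof}
Let $b_1,b_2$ be the traces of $u,v$ at $a=0$. Take $\rho=\min(1,\lambda(t-t_0))\chi(x)$, where $\chi\in C_c^\infty(\omega_1)$, $0\le\chi\le1$ and $\chi=1$ on $\omega_0$. By \eqref{en}, the $L^2$ norms of $v$, $v(t_1)$, $b_2$ and $\sqrt{k_2}v_x$ are bounded. Integrating \eqref{cac} for $u$ over all characteristics gives, in the natural $L^2$ norms,
\[
\|(\rho u)(t_1)\|^2+\|\rho b_1\|^2+\|\rho\sqrt{k_1}u_x\|^2\le C\lambda d^2+Cd+Cd\|\rho b_1\|.
\]
Hence the left-hand side is at most $C\lambda d$. Now differentiate $\int_0^1\rho^2uv\,dx$ along the characteristics and integrate. We find
\begin{align*}
\int_{I\times Q_A}\rho^2\mu_3v^2={}&-\int_{Q_A}(\rho^2uv)(t_1)-\int_{I\times(0,1)}\rho^2b_1b_2\\
&-\int_{I\times Q_A}\big(k_1u_x(\rho^2v)_x+k_2v_x(\rho^2u)_x\big)\\
&+\int_{I\times Q_A}\Big(\big(2\rho\rho_t-(\mu_1+\mu_2)\rho^2\big)uv+\rho^2(\beta_1b_1v+\beta_2b_2u)\Big).
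\end{align*}
Both $k_i$ are bounded below on $\omega_1$. By the Cauchy--Schwarz inequality, the right-hand side is at most $C(\lambda d+\sqrt{\lambda d})\le C\lambda\sqrt d$.
\end{proof}

\section{Observability inequality and null controllability results}\label{s3}
In this section we assume that, for some nonempty open interval $\omega_1\Subset\omega$,
\begin{equation}\label{mu3}
\mu_3\ge\nu>0\quad\text{a.e. on }(0,T)\times(0,a_*)\times\omega_1.
\end{equation}
Let $\omega_0$ be the middle third of $\omega_1$. Let $c^*$ be the larger of the two constants given by Theorem \ref{decay} for $k_1$ and $k_2$. It depends only on $k_1$, $k_2$ and $\omega_1$. Our condition on the fertility rates is that, for some $a_0\in(0,e^{-2})$,
\begin{equation}\label{B}
|\beta_i(t,a,x)|\le M\exp\Big(-\frac{c^*}{a\ln^2a}\Big)\quad\text{a.e. in }Q\cap\{a<a_0\},\quad i=1,2.
\end{equation}

\begin{proposition}\label{obs}
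Assume \eqref{K}, \eqref{R}, \eqref{mu3} and \eqref{B}, and let $T>A-a_*$. There is $C>0$ such that every solution of \eqref{adj} satisfies
\begin{equation}\label{O}
\|u(T)\|+\|v(T)\|\le C\|u\|_q.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the case $a_*=A$.} By homogeneity, it suffices to bound the left-hand side when $\|u\|_q\le1$. We claim that $z=v$ has the following property for all large $\lambda$ and all intervals $(t,t+2/\lambda)\subset(0,T)$:
\begin{equation}\label{D}
\Phi\ge5\lambda^{2-\eta},\quad \|z(t)\|\le e^\Phi\quad\Longrightarrow\quad\|z(t+2/\lambda)\|\le e^{\Phi-\lambda}.
\end{equation}
Indeed, by Lemma \ref{coup} the norm of $e^{-\Phi}v$ on $(t+1/\lambda,t+2/\lambda)\times(0,A)\times\omega_0$ is at most $C\lambda^{1/2}e^{-\Phi/4}\le\exp(-\lambda^{2-\eta})$. By \eqref{en}, $\|v(t+1/\lambda)\|\le C_0e^\Phi$ with $C_0\ge1$. Theorem \ref{decay}, applied to $e^{-\Phi}v/C_0$, gives $\|v(t+2/\lambda)\|\le C_0e^{\Phi-2\lambda}$. This proves \eqref{D}.

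Now put
\[
\lambda_n=n^{1+\eta},\qquad \Phi_n=\tfrac13n^{2+\eta},\qquad t_n=\sum_{j>n}\frac2{\lambda_j}.
\]
Then $\Phi_n-\lambda_n\le\Phi_{n-1}$, $\Phi_n/\lambda_n^{2-\eta}=n^{\eta^2}/3\to\infty$ and $t_n\to0$. We can therefore fix $n_0$, independently of the solution, such that $t_{n_0}\le T/2$ and, for $n>n_0$,
\[
\|v(t_n)\|\le e^{\Phi_n}\quad\Longrightarrow\quad\|v(t_{n-1})\|\le e^{\Phi_{n-1}}.
\]
The inequality on the left holds for large $n$, since $\|v(t)\|$ is bounded on $[0,T]$. By descending induction, $\|v(t_{n_0})\|\le e^{\Phi_{n_0}}$. Hence $\|v(t)\|\le C$ on $[T/2,T]$.

On that interval, $u$ solves \eqref{sc} with $g=-\mu_3v$, and $\|g\|+\|u\|_q\le C$. By Theorem \ref{decay}, \eqref{D} holds there for $z=u$ and large $\lambda$. The same induction, at the times $T/2+t_n$, gives $\|u(T)\|\le C$. Note that the constant in \eqref{O} depends on the rates only through $M$, $a_0$ and $\nu$.

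\emph{Step 2: the general case.} Fix $\tau\in(0,a_*)$ with $2\tau\le T-(A-a_*)$. Multiplying a solution by $\one_{\{t+a<t_*\}}$ only removes whole characteristics. For $t<t_*$, the product therefore has the same traces at $a=0$, and it solves \eqref{adj} with $\beta_i\one_{\{t+a<t_*\}}$ in place of $\beta_i$.

On an interval $(t_0,t_0+\tau)$, take $t_*=t_0+a_*$. The truncated solution solves a system with maximal age $a_*$, to which Step 1 applies. Thus
\begin{equation}\label{young}
\|(u,v)(t)\|_{(0,a_*-\tau)\times(0,1)}\le C\|u\|_q\qquad\text{for all }t\in[\tau,T].
\end{equation}
Next start from a time $t_1\in[\tau,T)$ and truncate with $t_*=t_1+a_*-\tau$. By \eqref{en} and \eqref{young}, the traces of $v$ and $u$ at $a=0$ are bounded by $C\|u\|_q$ in $L^2((t_1,\min(t_*,T))\times(0,1))$. Finitely many such intervals cover $(\tau,T)$, so the same bound holds on $(\tau,T)\times(0,1)$.

Finally, let $a>a_*-\tau$. At time $\tau$, the characteristic through $(T,a)$ has age $T+a-\tau>A$, so $(u,v)$ vanishes there. Along it, $(u,v)$ is driven only by the traces just estimated. Lemma \ref{caccio} with $\rho=1$ bounds $v(T)$ and then $u(T)$ on these ages by $C\|u\|_q$. Together with \eqref{young}, this is \eqref{O}.
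\end{proof}

Our main result follows by duality.

\begin{theorem}\label{main}
Assume \eqref{K}, \eqref{R}, the coupling condition \eqref{mu3} and the fertility condition \eqref{B}.
\begin{enumerate}
\item[(i)] If $T>A-a_*$, then for all $y_0,p_0\in L^2(Q_A)$ there is $\vartheta\in L^2(q)$, with $\|\vartheta\|_q\le C(\|y_0\|_{Q_A}+\|p_0\|_{Q_A})$, such that the solution of \eqref{sys} satisfies
\[
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(0,A)\times(0,1).
\]
In particular, every $T>0$ is allowed when $a_*=A$.
\item[(ii)] If $T<A-a_*$, there is $y_0\in L^2(Q_A)$ such that $y(T)\ne0$ for every control.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{O}, the map
\[
u(T-\cdot)|_q\longmapsto-\int_{Q_A}\big(y_0u(T)+p_0v(T)\big)
\]
is a well-defined linear form on a subspace of $L^2(q)$, with norm at most $C(\|y_0\|_{Q_A}+\|p_0\|_{Q_A})$. Let $\vartheta\in L^2(q)$ represent it, with the same norm. The right-hand side of \eqref{dual} then vanishes for all $u(0),v(0)$. This proves (i).

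For (ii), take $y_0=1$. The characteristics starting at $t=0$ from the ages in $(a_*,A-T)$ never meet $q$. Along them, the maximum principle gives $y(T)\ge e^{-MT}e^{TL_1}1$, and the last function is nonnegative and not zero.
\end{proof}

\begin{corollary}\label{cor}
Assume only \eqref{K}, \eqref{R} and \eqref{mu3}, with $a_*=A$. For all $T>0$, $\delta\in(0,A)$ and $y_0,p_0\in L^2(Q_A)$, there is $\vartheta\in L^2(q)$ such that \eqref{partial} holds.
\end{corollary}
\begin{proof}
Let $\tau=\min(T,\delta)$, and use no control before $T-\tau$. On $(T-\tau,T)$, use the control given by Theorem \ref{main} for the system with $\beta_1=\beta_2=0$ and the same state at time $T-\tau$. The two solutions agree on the characteristics already present at that time. These cover all ages above $\delta$ at time $T$.
\end{proof}

\section{Lack of null controllability}\label{s4}
We now show that the constant $c^*$ in \eqref{B} cannot be replaced by an arbitrary positive number.

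\begin{theorem}\label{neg}
Let $k_1$ satisfy \eqref{K}, let $\mu_1=0$ and assume that $\overline\omega\ne[0,1]$. There are $c_*>0$, depending only on $k_1$ and $\omega$, and a function $\beta_1=\beta_1(a,x)\ge0$ with the following properties. It is continuous on $\overline{Q_A}$, smooth for $a>0$, and
\[
\beta_1(a,x)\le2\exp\Big(-\frac{c_*}{a\ln^2a}\Big)\quad\text{for }0<a<\min(A,e^{-2}).
\]
For every $T>0$ there is $y_0\in L^2(Q_A)$ such that $y(T)\ne0$ for every $\vartheta\in L^2(q)$, even when $a_*=A$.
\end{theorem}

The data of the second equation play no role. Write $k=k_1$ and $L=L_1$, and fix an interval $J=(\hat x-2r_0,\hat x+2r_0)$ with $\bar J\subset(0,1)\setminus\overline\omega$. We first construct approximate modes supported in $J$, for a fertility that may change sign and depends on the mode. Put
\[
\mathcal P=-\partial_a-L-\lambda.
\]

\begin{lemma}\label{quasi}
There is $c_*>0$, depending only on $k$ and $J$, such that the following holds for all large $\lambda$, with $\alpha=\lambda^{-1/4}$. There are real functions $\widetilde\beta\in C_c^\infty((0,\alpha)\times J)$ and $\Gamma\in H^1(0,A;L^2(0,1))\cap L^2(0,A;D(L))$, with $\Gamma$ supported in $[0,\alpha)\times J$, such that
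\[
|\widetilde\beta|\le\lambda^{-1}B_{c_*}(a),\qquad|\Gamma|\le4,\qquad\|\Gamma\|_{Q_A}\ge e^{-\lambda},\qquad\|\mathcal P\Gamma-\widetilde\beta\,\Gamma(0,\cdot)\|_{Q_A}\le e^{-\lambda^2/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: barriers.} Choose $0<k_-\le1\le k_+$ with $k_-\le k\le k_+$ on $J$. On $(0,\alpha)\times J$ put
\[
\ell=\frac{r_0}{2\ln\lambda},\qquad \phi(x)=\ell\sqrt\lambda\cosh\frac{x-\hat x}\ell,\qquad \Theta=\frac{\phi^2}{\ell^2}=\phi_x^2+\lambda,\qquad \xi=\frac{a\phi}{\ell^2}.
\]
For fixed $g_0,g_1\ge0$, let $S=(g_0+g_1\xi)\phi$. Then $S_a=g_1\Theta$ and $S_x=(g_0+2g_1\xi)\phi_x$. Also $|LS|\le C\Theta(1/\phi+a/\ell^2)$, which is $o(\Theta)$ uniformly as $\lambda\to\infty$. Hence
\begin{equation}\label{HJ}
e^S\mathcal Pe^{-S}=g_1\Theta-k(g_0+2g_1\xi)^2\phi_x^2-\lambda+o(\Theta).
\end{equation}
Set $\xi_1=1/(30k_+)$ and $d=k_-\xi_1/2\le1/60$, and define
\[
V_0=e^{-(1+d\xi/\xi_1)\phi},\qquad V_1=e^{-(\frac12+(\frac12+d)\xi/\xi_1)\phi},\qquad V_2=e^{-(1+d)\phi},\qquad \overline V=2(V_1+V_2).
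\]
The functions $V_0,V_1,V_2$ agree at $\xi=\xi_1$. The largest is $V_1$ for $\xi\le\xi_1$ and $V_2$ for $\xi\ge\xi_1$. In particular $V_0\le\overline V$. By \eqref{HJ},
\[
\mathcal PV_0\le\big(\tfrac12k_--k_-+o(1)\big)\Theta V_0\le0\quad\text{everywhere}.
\]
Where $\xi\le\xi_1$, the factor $g_0+2g_1\xi$ is at most $2$ for both $V_1$ and $V_2$, and $g_1\ge15k_+$ for $V_1$. There $\mathcal PV_1\ge10k_+\Theta V_1$ and $\mathcal PV_2\ge-5k_+\Theta V_2$, so that $\mathcal P\overline V\ge0$.

On the whole of $(0,\alpha)\times J$ we have $\Theta\le\lambda^9$ and $\xi\le\lambda^5$. Hence $|\mathcal P\overline V|\le\frac12\lambda^{20}\overline V$. With $\mathcal K=\lambda^{20}\one_{\{\xi\ge\xi_1\}}$, we conclude that
\[
(\mathcal P+\mathcal K)V_0\le\mathcal KV_0\le(\mathcal P+\mathcal K)\overline V.
\]
Let $W$ solve $(\mathcal P+\mathcal K)W=\mathcal KV_0$ in $(0,\alpha)\times J$, with $W=V_0$ for $a=\alpha$ and for $x\in\partial J$. In the variable $-a$, this is a uniformly parabolic problem with bounded coefficients. So $W\in H^1_a(L^2(J))\cap L^2_a(H^2(J))$, and the weak maximum principle gives
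\begin{equation}\label{sand}
V_0\le W\le\overline V\le4e^{-\phi/2}.
\end{equation}

\emph{Step 2: the fertility.} Let $\zeta(a)$ be a smooth cut-off function equal to $1$ on $[0,\alpha/2]$ and to $0$ near $\alpha$, with $|\zeta'|\le C/\alpha$. Put
\[
f=\mathcal P(\zeta W)=\zeta\mathcal K(V_0-W)-\zeta'W.
\]
For $a\ge\alpha/2$ we have $\xi\ge\lambda^{1/4}/(2\ell)\ge\xi_1$. Therefore $|f|\le\lambda^{21}V_2\one_{\{\xi\ge\xi_1\}}$. On the other hand, $W(0,x)\ge e^{-\phi}$ by \eqref{sand}. Where $\xi\ge\xi_1$, we have both $\phi\ge\ell\sqrt\lambda$ and $\phi\ge\xi_1\ell^2/a$. It follows that
\[
\frac{|f(a,x)|}{W(0,x)}\le\lambda^{21}e^{-d\ell\sqrt\lambda/2}\exp\Big(-\frac{d\xi_1\ell^2}{2a}\Big)\le\lambda^{-1}B_{c_*}(a),\qquad c_*:=\frac{d\xi_1r_0^2}{128}.
\]
In the last step we used $\ell^2\ge r_0^2/(64\ln^2a)$, valid for $a\le\alpha$. Thus $\lambda f/(B_{c_*}W(0,\cdot))$ takes values in $[-1,1]$. Approximate it in $L^2$ by test functions with values in $[-1,1]$. This yields $\widetilde\beta\in C_c^\infty((0,\alpha)\times J)$ with
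\[
|\widetilde\beta|\le\lambda^{-1}B_{c_*},\qquad \|f-\widetilde\beta W(0,\cdot)\|_{(0,\alpha)\times J}\le e^{-\lambda^2}.
\]

\emph{Step 3: the mode.} Fix $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ for $|x-\hat x|\le r_0$. Let $\Gamma=\zeta\chi W$. Then
\[
\mathcal P\Gamma-\widetilde\beta\,\Gamma(0,\cdot)=\chi\big(f-\widetilde\beta W(0,\cdot)\big)-\zeta\big(2k\chi'W_x+WL\chi\big).
\]
On the support of $\chi'$ we have $\phi\ge2\lambda^2$, hence $V_0\le W\le4e^{-\lambda^2}$. The proof of Lemma \ref{caccio}, in the variable $-a$ and with $\rho=\zeta\chi'$, gives $\|\zeta\chi'W_x\|\le\lambda^Ce^{-\lambda^2}$. This proves the last inequality of the lemma.

For $|x-\hat x|\le\ell$ and $a\le1/\lambda$, we have $\phi\le\sqrt\lambda$ and $\Theta\le4\lambda$. So $\Gamma\ge V_0\ge e^{-\sqrt\lambda-2}$ there, which gives $\|\Gamma\|_{Q_A}\ge e^{-\lambda}$.
\end{proof}

It remains to combine these functions into one nonnegative fertility rate. We keep them from interacting by giving each one its own frequency in the age variable.

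\begin{proof}[Proof of Theorem \ref{neg}]
Let $\zeta_0(a)$ be a smooth cut-off function, equal to $1$ near $0$ and supported in $[0,\min(A,e^{-2}))$. Take $\lambda_1$ large and $\lambda_{n+1}=\exp(\lambda_n^2)$. Let $\widetilde\beta_n,\Gamma_n$ be given by Lemma \ref{quasi} for $\lambda=\lambda_n$, and put $b_n=\Gamma_n(0,\cdot)$. With frequencies $\Omega_n>0$ to be chosen, define
\[
\beta^{(0)}=\zeta_0B_{c_*},\qquad \beta^{(n)}=\beta^{(n-1)}+2\cos(\Omega_na)\widetilde\beta_n,\qquad \beta_1=\lim_{n\to\infty}\beta^{(n)}.
\]
The sum is locally finite for $a>0$. If $\lambda_1$ is large, then $0\le\beta_1\le2\beta^{(0)}$ and $|\beta_1-\beta^{(n)}|\le4e^{-\lambda_n^2}$, whatever the frequencies. So $\beta_1$ has the stated regularity and bounds.

We allow complex solutions. Let $U_n=e^{i\Omega_n(t+a)-\lambda_nt}\Gamma_n(a,x)$. A direct computation gives
\[
(\partial_t-\partial_a-L)U_n-\beta_1U_n(t,0,\cdot)=E_n-G_n,
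\]
where
\begin{align*}
E_n&=e^{(i\Omega_n-\lambda_n)t}\Big(e^{i\Omega_na}\big(\mathcal P\Gamma_n-\widetilde\beta_nb_n\big)-(\beta_1-\beta^{(n)})b_n\Big),\\
G_n&=e^{(i\Omega_n-\lambda_n)t}\big(\beta^{(n-1)}+e^{-i\Omega_na}\widetilde\beta_n\big)b_n.
\end{align*}
We have $\|E_n(t)\|\le Ce^{-\lambda_n^2/2}$. The term $G_n$ is not that small, but it oscillates along the characteristics. Let
\[
Y_n(t,a)=\int_{(t+a-A)_+}^te^{(t-r)L}G_n(r,t+a-r)\,dr.
\]
This is the solution of $(\partial_t-\partial_a-L)Y_n=G_n$ that vanishes at $t=0$ and at $a=A$. Up to factors of modulus one, the integrand is the sum of two terms
\[
e^{\sigma r}e^{(t-r)L}H(t+a-r),
\]
with $(\sigma,H)=(i\Omega_n-\lambda_n,\beta^{(n-1)}b_n)$ and $(\sigma,H)=(2i\Omega_n-\lambda_n,\widetilde\beta_nb_n)$. In both cases $H\in C^1([0,A];L^2(0,1))$ does not depend on $\Omega_n$. Now
\[
e^{\sigma r}e^{(t-r)L}=\frac d{dr}\Big((\sigma-L)^{-1}e^{\sigma r}e^{(t-r)L}\Big),\qquad\|(\sigma-L)^{-1}\|\le\frac1{\Omega_n},
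\]
because $L$ is self-adjoint. An integration by parts gives $\|Y_n(t,a)\|_{(0,1)}\le C_n/\Omega_n$ for all $t\ge0$ and $a\in[0,A]$. The constant $C_n$ depends on the frequencies only through $\Omega_1,\dots,\Omega_{n-1}$. We choose the $\Omega_n$ one after another so that $C_n/\Omega_n\le e^{-\lambda_n^2}$. This determines $\beta_1$, independently of $T$.

Let $u_n$ solve the first equation of \eqref{adj} with $v=0$ and $u_n(0)=U_n(0)$. Then $U_n+Y_n-u_n$ solves \eqref{sc} with $\mu=0$, $\beta=\beta_1$, zero initial value and $g=E_n-\beta_1Y_n(t,0,\cdot)$. Fix $T>0$. By \eqref{en},
\[
\sup_{0\le t\le T}\|u_n(t)-U_n(t)\|\le C_Te^{-\lambda_n^2/2}.
\]
Since $U_n=0$ for $x\in\omega$, we obtain
\[
\|u_n\|_q\le C_Te^{-\lambda_n^2/2},\qquad\|u_n(T)\|\ge e^{-(T+1)\lambda_n}-C_Te^{-\lambda_n^2/2}.
\]
Suppose that every $y_0$ could be steered to $y(T)=0$. By \eqref{dual} and Douglas' lemma \cite{Dou} (an inclusion $\operatorname{Ran}S_1\subset\operatorname{Ran}S_2$ between ranges of bounded Hilbert space operators implies $\|S_1^*\cdot\|\le C\|S_2^*\cdot\|$), we would have $\|u(T)\|\le C\|u\|_q$ for all real solutions with $v=0$. The same would then hold for complex ones, which contradicts the last display as $n\to\infty$.
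\end{proof}

\section{Appendix}\label{s5}
We prove here the two elementary lemmas used above. The first is a weighted inequality of Caccioppoli type.

\begin{lemma}\label{caccio}
Let $Z$ solve \eqref{par} with $|\mu|\le M$. Let $\rho(t,x)$ be locally Lipschitz for $x\in(0,1)$, with $\rho$, $\rho_t$ and $\sqrt k\rho_x$ bounded. Then, for almost every $t$,
\begin{equation}\label{cac}
\frac d{dt}\int_0^1\rho^2Z^2+\int_0^1\rho^2kZ_x^2\le\int_0^1\big(2\rho\rho_t+4k\rho_x^2+2M\rho^2\big)Z^2+2\int_0^1\rho^2FZ.
\end{equation}
\end{lemma}
\begin{proof}
Multiplication by $\rho^2$ is bounded on $H^1_k$. Test \eqref{par} with $2\rho^2Z$, and use the inequality $4k|\rho\rho_xZZ_x|\le k\rho^2Z_x^2+4k\rho_x^2Z^2$.
\end{proof}

The second lemma provides the chain of intervals in the proof of Theorem \ref{decay}.

\begin{lemma}\label{grid}
Let $k$ satisfy \eqref{K}, let $0<x_0<\bar x<1$ and $\kappa=(2-\gamma)/4$. For $\ell>0$ small, define
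\[
\Delta_j=\ell x_j^{1-\kappa},\qquad x_{j+1}=x_j-\Delta_j/3,
\]
stopping at the first index $n$ with $x_n^\kappa<4\ell$. For $j<n$, let $J_j=(x_j-3\Delta_j,x_j+\Delta_j)$ and $R_j=\sup_{J_j}k/\inf_{J_j}k$. Then, with $C$ depending only on $k$, $x_0$ and $\bar x$:
\begin{enumerate}
\item[(i)] $J_j\subset(x_j/4,\bar x)$, and every subinterval of $J_j$ satisfies \eqref{KJ};
\item[(ii)] $n\le3/(\kappa\ell)$ and $\ell^{1/\kappa}\le x_n\le(4\ell)^{1/\kappa}$;
\item[(iii)] $\Delta_j^2\ln(256R_j)\le C\ell^2\inf_{J_j}k$;
\item[(iv)] $\prod_{j<n}R_j\le\ell^{-C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j<n$ we have $\Delta_j\le\min(\ell,x_j/4)$, which gives the inclusion in (i). Near $0$, \eqref{KJ} follows from \eqref{K} and $0\le x-x_*\le x$. Elsewhere in $(0,\bar x)$ it holds because $k'/k$ is bounded and $x-x_*\le4\ell$.

By concavity, $x_j^\kappa-x_{j+1}^\kappa\ge\kappa\ell/3$. Together with $x_n\ge\frac{11}{12}x_{n-1}$, this gives (ii).

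By \eqref{klow}, $\Delta_j^2/\inf_{J_j}k\le C\ell^2x_j^{2\kappa}$ and $R_j\le Cx_j^{-\gamma}$. This gives (iii).

For $x\in J_j$ we have $|x^\kappa-x_j^\kappa|\le12\kappa\ell$. So no point lies in more than $73$ of the intervals $J_j$. Since $|k'|=2(k')_+-k'$ and $(k')_+/k\le C/x$ on $(0,\bar x)$,
\[
\sum_{j<n}\ln R_j\le73\int_{x_n/4}^{\bar x}\frac{|k'|}k\,dx\le C\ln\frac4{x_n}+73\ln\frac{k(x_n/4)}{k(\bar x)}\le C\ln\frac1\ell.
\]
This is (iv).
\end{proof}

\end{document}
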